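# An Aitken Theorem for $\ell_1$-Regularized Generalized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized least squares (GLS) is the best linear unbiased estimator whatever the error covariance. We prove a counterpart for sparse regression. Suppose that $s$ of $p$ independent standard Gaussian covariates are active, and that the errors are Gaussian with arbitrary covariance eigenvalues $0<\gamma_1\le\dots\le\gamma_n$. As $p/s\to\infty$, the worst-case squared error $r$ of a suitably tuned GLS-LASSO is determined by $\sum_i r/(\gamma_i+r)=(2+o(1))s\log(p/s)$, and no combination of a convex loss and a convex penalty does better. Among all estimators, the minimax squared error is determined by $\sum_{i>s}\log(1+r/\gamma_i)=(2+o(1))s\log(p/s)$, for every $n>s$. A feasible GLS estimator attains this second bound when the covariance is only known to lie in a class of small entropy. The results hold in probability, uniformly in the covariance, and need no restricted eigenvalue condition on the whitened design. With autoregressive errors and large samples, the GLS-LASSO is exactly minimax. With random-walk regressors, the minimax $\ell_2$ error is asymptotically $2\sigma s\log(p/s)/n$, and the best convex estimator has twice this error.

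**Keywords:** Sparse Regression, Generalized Least Squares, Minimax Efficiency, Convex M-Estimation, Dependent Errors

## 1 Introduction

Consider the regression model
$$y=X\beta+e,\qquad \mathrm{Cov}(e)=\Gamma,\tag{1}$$
where $X$ is an $n\times p$ random design, $p$ may exceed $n$, and at most $s$ entries of $\beta$ are non-zero. Given a working covariance $\Omega$ and a whitening matrix $R$ with $R^\top R=\Omega^{-1}$, one may estimate $\beta$ by
$$\tilde\beta\in\arg\min_{b\in\mathbb R^p}\Big[\tfrac12\|R(y-Xb)\|^2+\lambda\|b\|_1\Big].\tag{2}$$
The choice $\Omega=I$ gives the LASSO, and $\Omega=\Gamma$ gives the GLS-LASSO. We omit the customary factor $1/n$.

When $p$ is fixed, two classical facts justify whitening. Aitken's theorem [1] says that GLS is best among linear unbiased estimators for every $\Gamma$. The Cramér–Rao bound says that it is fully efficient under Gaussian errors. Neither fact applies to (2). Nobari and Gibberd [2] and Chronopoulos et al. [3] bound the error of the GLS-LASSO under autoregressive errors, the former by showing that the rotation $R$ preserves a restricted eigenvalue (RE) condition. For other covariances the rotation can damage the design [4], and the discussion in [2] leaves open whether it is the right thing to do in general. We therefore ask whether whitening is always optimal among convex methods, and how much any method can gain from dependence in the errors.

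We answer both questions for Gaussian designs and every $\Gamma$. Let $\gamma_1\le\dots\le\gamma_n$ be the eigenvalues of $\Gamma$. Up to a factor $1+o(1)$ on the right-hand side, the worst-case squared error $r$ solves the following equations.

| Estimator | Equation for $r$ |
|---|---|
| GLS-LASSO, and the best convex M-estimator | $\sum_{i=1}^n r/(\gamma_i+r)=2s\log(p/s)$ |
| The best of all estimators | $\sum_{i=s+1}^n\log(1+r/\gamma_i)=2s\log(p/s)$ |

The first line is Aitken's theorem with convex estimators in place of linear unbiased ones. It holds however badly the rotation conditions the design, but it may need a much smaller penalty than the usual analysis allows. The second line replaces the Cramér–Rao bound, and the gap between the two lines is the cost of convexity.

Most earlier sharp results concern white noise. When $s\log(p/s)$ is small relative to $n$, the minimax error is $2\sigma^2s\log(p/s)/n$ [5, 6]. Verzelen [7] showed that it grows exponentially beyond this regime, with unspecified constants in the exponent. Donoho et al. [8] found the worst-case LASSO risk when $n,p,s$ are proportional. For binary coefficients, Reeves et al. [9] found a recovery threshold of Shannon-capacity type, which also appears in sparse superposition coding [10]. Lower bounds for convex penalties under the squared loss are given in [11, 12], and optimal convex losses without a penalty in [13]. For dependent errors, the available results are mainly upper bounds based on an RE condition [2, 3, 14]. Chaabouni and Gamarnik [15] study support recovery under unequal variances, and analyze the LASSO only with an unweighted loss. To our knowledge, neither equation above was known for general $\Gamma$, even up to constants.

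Regression on integrated variables, one of the motivations in [2], shows what is gained. Mei and Shi [16] bound the $\ell_2$ error of the LASSO by $O_p(s^{3/2}(\log p)^2/n)$ for i.i.d. Gaussian innovations. For exogenous Gaussian random walks we find that the optimal rate is $s\log(p/s)/n$, that the LASSO attains it, and what the constants are.

The paper is organized as follows. Section 2 gives the setting and the efficiency bound. Section 3 shows that the GLS-LASSO is optimal among convex estimators, and then treats feasible estimators and dependent designs. Section 4 evaluates the bounds in two time-series models, and Section 5 discusses what remains open. All proofs are in the Appendix.

### Notation

Throughout,
$$\ell:=\log(p/s),\qquad k:=2s\ell .$$
We write $\|\cdot\|$ for the Euclidean norm and $[p]=\{1,\dots,p\}$. For $S\subseteq[p]$, the vector $b_S$ agrees with $b$ on $S$ and is zero elsewhere, $\mathbf 1_S$ is the indicator of $S$, and $X_S$ holds the columns of $X$ indexed by $S$. For a positive definite matrix $\Omega$ we set
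$$\|v\|_\Omega^2:=v^\top\Omega^{-1}v,\qquad \Omega_r:=\Omega+rI,$$
and $\varphi_\Omega$ is the density of $\mathcal N(0,\Omega)$. The $d$th elementary symmetric polynomial of the eigenvalues of $\Omega$ is $E_d(\Omega)$. The positive semi-definite order is $\preceq$.

## 2 Sparse Regression with Dependent Errors

### 2.1 Two Measures of Information

Except where stated otherwise, we work under the following assumption.

**Assumption 2.1 (Gaussian Analysis).** *The entries of $X$ are independent $\mathcal N(0,1)$ variables. The error $e\sim\mathcal N(0,\Gamma)$ is independent of $X$, and $\Gamma$ is positive definite. The vector $\beta$ is $s$-sparse, meaning $\|\beta\|_0\le s$, where $1\le s<n$.*

If $\|b-\beta\|^2=r$, the residual $y-Xb$ has law $\mathcal N(0,\Gamma_r)$. Estimation error thus acts as added white noise. We measure its visibility by
$$F(r):=\sum_{i=s+1}^n\log\Big(1+\frac r{\gamma_i}\Big),\qquad H(r):=\sum_{i=1}^n\frac r{\gamma_i+r}=r\,\mathrm{tr}\,\Gamma_r^{-1}.\tag{3}$$
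Both functions are increasing and concave, and vanish at zero. Apart from $s$ omitted terms, $F$ is twice the entropy added to the residual, and $H$ is its derivative with respect to $\log r$. We write $F_\Omega,H_\Omega$ when $\Gamma$ is replaced by $\Omega$.

All propositions use the following convention. We fix $\epsilon\in(0,\epsilon_0]$, where $\epsilon_0$ is a small absolute constant. The claim is that there is a $c>0$, depending only on $\epsilon$, such that the statement holds whenever $p/s$ exceeds a threshold depending only on $\epsilon$. *With high probability* means with probability at least $1-\mathrm e^{-ck}$. In particular, no constant depends on $n$ or $\Gamma$.

### 2.2 An Efficiency Bound

**Proposition 2.1 (Efficiency Bound).** *For every estimator $\hat\beta$, which may use $\Gamma$ and $s$, there is an $s$-sparse $\beta$ such that, with high probability,*
$$F(\|\hat\beta-\beta\|^2)\ge(1-\epsilon)k .$$

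Proposition 3.3 below shows that this is sharp. The $s$ smallest eigenvalues are absent from $F$ for a simple reason: every support of size $s$ fits $s$ observations exactly, however precise they are.

As a check, take $\Gamma=\sigma^2I$. The equation $F(r)=k$ gives $r=\sigma^2(\mathrm e^{k/(n-s)}-1)$. This agrees with [5, 6] when $k=o(n)$, and shows the exponential growth of [7] when $k\gg n$. The equation $H(r)=k$ gives $r=\sigma^2k/(n-k)$, the sparse limit of the formula in [8].

## 3 Optimality of Regularized Generalized Least Squares

### 3.1 GLS-LASSO

The usual analysis of (2) takes $\lambda$ larger than $\|X^\top\Gamma^{-1}e\|_\infty$, which is roughly $(2\log p\cdot\mathrm{tr}\,\Gamma^{-1})^{1/2}$. A few small eigenvalues can make this arbitrarily large. Our tuning adds the anticipated squared error to the covariance before taking the trace.

**Proposition 3.1 (GLS-LASSO Error Bound).** *Let $n>(1+\epsilon)k$ and let $\Omega$ be positive definite. Define $\rho$ by $H_\Omega(\rho)=(1+\epsilon)k$, and set*
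$$\lambda=(1+\epsilon^3)\sqrt{2\ell\,\mathrm{tr}\,\Omega_\rho^{-1}}.\tag{4}$$
*Suppose that*
$$(1-c)\Omega_\rho\preceq\Gamma_\rho\preceq(1+c)\Omega_\rho.\tag{5}$$
*Then, for every $s$-sparse $\beta$, with high probability all solutions of (2) satisfy $\|\tilde\beta-\beta\|^2<\rho$. In particular, the choice $\Omega=\Gamma$ gives*
$$H(\|\tilde\beta-\beta\|^2)\le(1+\epsilon)k .$$

The proof suggests why no RE condition is needed. At this penalty level, many inactive covariates can enter with tiny coefficients. They absorb the residual in the most heavily weighted directions and add almost nothing to the $\ell_2$ error.

The next result is the converse. It allows any convex loss and any convex penalty, with no symmetry, separability or smoothness.

**Proposition 3.2 (No Convex Estimator Does Better).** *Let $\mathcal L:\mathbb R^n\to\mathbb R$ and $\mathcal P:\mathbb R^p\to\mathbb R$ be non-random convex functions, and let $\rho>0$ satisfy $H(\rho)\le(1-\epsilon)k$. There is an $s$-sparse $\beta$ such that, with high probability, the function*
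$$b\mapsto\mathcal L(y-Xb)+\mathcal P(b)$$
*either has no minimizer or has a minimizer with $\|b-\beta\|^2\ge\rho$. The vector $\beta$ does not depend on $\mathcal L$, and is the same for all permutation-invariant $\mathcal P$.*

Propositions 3.1 and 3.2 together are the Aitken theorem of the title. The competitors include every other rotation and penalty level, the square-root and Huber losses, SLOPE and the elastic net. By a union bound, it does not help to let the data choose among $\mathrm e^{ck/2}$ such estimators with permutation-invariant penalties. If $n\le(1-\epsilon)k$, the hypothesis holds for every $\rho$, so all convex estimators have unbounded worst-case error.

### 3.2 Feasible GLS

Condition (5) gives a feasible version of Proposition 3.1.

**Corollary 3.1 (Feasible GLS-LASSO).** *Let $n>(1+\epsilon)k$, and let $\hat\Gamma$ be any estimator with values in a fixed set of at most $\mathrm e^{ck/2}$ positive definite matrices. Use $\Omega=\hat\Gamma$ in (2) and (4). Outside an event of probability $\mathrm e^{-ck/2}$, we have $H(\|\tilde\beta-\beta\|^2)\le(1+2\epsilon)k$ whenever $\hat\Gamma$ satisfies (5).*

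Only $\Gamma+\rho I$ must be estimated well, so eigenvalues far below $\rho$ need not be resolved.

We next attain the bound of Proposition 2.1, without assuming that a good covariance estimator is given. Let $\mathcal G$ be a finite set of positive definite candidates for $\Gamma$. Define
$$\Phi(\Omega):=\log E_{n-s}(\Omega)=\log\det\Omega+\log E_s(\Omega^{-1}).$$
This is the determinant term of the restricted likelihood [17], with the determinant averaged over the design. We enlarge the set of candidates by adding white noise:
$$\mathcal O:=\big\{\Gamma'_r:\ \Gamma'\in\mathcal G,\ r\ge0,\ \Phi(\Gamma'_r)-\Phi(\Gamma')\in\{0,1,\dots,\lceil3k\rceil\}\big\}.$$
Let $Q(J,\Omega)$ be the minimum of $\|y-Xb\|^2_\Omega$ over vectors $b$ supported on $J$, and choose
$$(\hat J,\hat\Omega)\in\arg\min_{|J|\le s,\ \Omega\in\mathcal O}\Big[Q(J,\Omega)+\Phi(\Omega)+2(1+\epsilon/5)\,\ell\,|J|\Big].\tag{6}$$
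Write $J^+$ for $J$ completed to size $s$ with the smallest unused indices. The estimator $\bar\beta$ is the GLS fit on $\hat J^+$ with covariance $\hat\Omega$.

**Proposition 3.3 (Efficient Feasible GLS).** *Suppose that $\log|\mathcal G|\le ck$, and that some $\Gamma'\in\mathcal G$ satisfies*
$$\Gamma\preceq\Gamma',\qquad\log\det\Gamma'-\log\det\Gamma\le ck.\tag{7}$$
*Then, for every $s$-sparse $\beta$, with high probability*
$$F(\|\bar\beta-\beta\|^2)\le(1+\epsilon)k .$$

Taking $\mathcal G=\{\Gamma\}$ shows that Proposition 2.1 is sharp for every covariance and every $n>s$. Even then the procedure estimates its weights, because the signal it misses behaves as extra noise.

For unknown $\Gamma$, suppose each member of the model lies between $\mathrm e^{-2/n}\Gamma'$ and $\Gamma'$ for some $\Gamma'\in\mathcal G$. Then (7) holds. A $d$-parameter family has such a net with $\log|\mathcal G|=O(d\log n)$, provided its parameter range, its Lipschitz constant and $1/\gamma_1$ are bounded by powers of $n$. For these families, not knowing $\Gamma$ leaves the bound unchanged when $d\log n=o(k)$.

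### 3.3 Dependent Designs

A known serial dependence common to all covariates is already covered. If $X=BW$, with $B$ invertible and $W$ standard Gaussian, multiplying (1) by $B^{-1}$ replaces $\Gamma$ by $B^{-1}\Gamma B^{-\top}$. The GLS-LASSO objective and the class of convex estimators are unchanged. Under cross-sectional correlation, the upper bounds hold with larger constants.

**Proposition 3.4 (Correlated Covariates).** *Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite and unknown.*

*(a) Under the conditions of Proposition 3.3, $F(\|\Sigma^{1/2}(\bar\beta-\beta)\|^2)\le Ck$ with high probability, where $C$ is an absolute constant.*

*(b) Suppose that $\max_j\Sigma_{jj}\le1$, $\Sigma\succeq\kappa^2I$ and $n>5k/\kappa^2$. Define $\rho$ by $H(\rho)=5k/\kappa^2$, and use (2) and (4) with $\Omega=\Gamma$. Then $\|\Sigma^{1/2}(\tilde\beta-\beta)\|^2<\rho$ with probability tending to one as $p/s\to\infty$.*

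## 4 Time-Series Examples

Let $p/s\to\infty$. We say that a class of estimators has *minimax error asymptotic to $\rho$* if two statements hold for every $\delta>0$, with probability tending to one. Some member has squared error at most $(1+\delta)\rho$, uniformly over $s$-sparse $\beta$. Every member has squared error at least $(1-\delta)\rho$ for some $s$-sparse $\beta$. A convex estimator is judged by its worst minimizer.

### 4.1 The AR($q$) Example

**Corollary 4.1.** *Let $e_t=\phi_1e_{t-1}+\dots+\phi_qe_{t-q}+u_t$, with independent $\mathcal N(0,\sigma^2)$ innovations and any $\phi\in\mathbb R^q$. Let the initial values be centered jointly Gaussian variables, independent of the innovations. If $(q+1)k=o(n)$, the minimax error over all estimators is asymptotic to*
$$\frac{2\sigma^2s\log(p/s)}{n(1+\|\phi\|^2)},$$
*and the GLS-LASSO attains it.*

In the Gaussian isotropic case of the model in [2], the GLS-LASSO is therefore fully efficient. Autocorrelation improves on white noise of the same innovation variance by exactly the factor $1+\|\phi\|^2$.

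### 4.2 Integrated Regressors

**Corollary 4.2.** *Let the columns of $X$ be independent random walks with standard Gaussian steps, started at zero. Let $e\sim\mathcal N(0,\sigma^2I)$ be independent of $X$, and suppose $k=o(n)$. The minimax error is asymptotic to $(\sigma k/n)^2$ over all estimators, and to $4(\sigma k/n)^2$ over convex estimators. The ordinary LASSO attains the second value.*

Here the GLS-LASSO is not efficient. The classical guess, $k$ times the GLS variance of one coefficient, has order $\sigma^2k/n^2$ and is too small by a factor of order $k$.

In the scaling $\frac1{2n}\|y-Xb\|^2+\lambda_n\|b\|_1$, rule (4) gives $\lambda_n\approx\sigma/(2\sqrt s)$, whereas [16] uses a penalty of order at least $\log p$. Our bound on the $\ell_2$ error is smaller than theirs by a factor of order at least $\sqrt s\log p$. By Proposition 3.4(b), the same rate holds for correlated steps whose covariance has eigenvalues bounded away from zero and infinity. The setting of [16] is broader in other respects, since it allows an intercept, non-Gaussian innovations, and correlation between the errors and the steps.

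## 5 Discussion

We have obtained three conclusions. First, whitening by the true covariance is minimax among convex M-estimators for every error covariance. A badly conditioned rotation calls for a smaller penalty, and nothing is gained by changing the loss. Second, the minimax error over all estimators is determined by a log-determinant with $s$ eigenvalues removed. Third, this bound can be attained while estimating the covariance within a class of small entropy.

The results have limits. The exact constants require a Gaussian design that is isotropic across covariates, and the tuning uses $s$. The bounds hold in probability and are sharp on the scales $F$ and $H$. When $F$ grows only logarithmically, they determine the exponent of the error and not its leading constant. Gaussian errors are not essential in Proposition 3.1, whose proof also covers linear transformations of independent standardized sub-Gaussian variables.

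Finally, (6) is a combinatorial search, and Proposition 3.2 does not cover multi-stage methods or losses that depend freely on $X$. Whether any polynomial-time estimator can improve on $H(r)=k$, uniformly over real sparse vectors, remains open.

## 6 Appendix

Below, $C$ denotes an absolute constant and $C_\eta$ a constant depending only on $\eta$. Both may change between lines. We use the Bernstein, Hanson–Wright, Gaussian concentration and Gaussian isoperimetric inequalities in their standard forms [18]. Since $s/k=1/(2\ell)$, we may assume that $s$ is smaller than any fixed multiple of $k$.

### 6.1 Preliminaries

From (3) and the concavity of $F$,
$$H(r)\le s+rF'(r)\le s+F(r).\tag{8}$$

**Lemma 6.1 (Quadratic Forms).** *Let $v\sim\mathcal N(0,\Lambda)$, and let $G$ be an independent $n\times s$ standard Gaussian matrix. Let $0<\eta\le1$ and $z\ge s$. Each of the following holds with probability at least $1-\mathrm e^{-z}$.*

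*(a) For a given $r>0$, and all $\delta\in\mathbb R^s$ with $\|\delta\|^2\le r$,*
$$\Big|\|v+G\delta\|^2_{\Lambda_r}-\|v\|^2_\Lambda+(1-\|\delta\|^2/r)H_\Lambda(r)\Big|\le\eta H_\Lambda(r)+Cz/\eta .$$

*(b) For all $\delta\in\mathbb R^s$, with $r=\|\delta\|^2$,*
$$\|v+G\delta\|^2_{\Lambda_r}\ge\|v\|^2_\Lambda-\eta F_\Lambda(r)-C_\eta z .$$

*Proof.* We drop the subscript on $F,H$. By rotation, take $\Lambda=\mathrm{diag}(\gamma_i)$ and $v_i=\sqrt{\gamma_i}\,\xi_i$. Put $\theta_i=r/(\gamma_i+r)$, and let $G_i$ be the $i$th row of $G$. For $x=(x_0,x')\in\mathbb R^{1+s}$ define the quadratic form
$$q(x)=\sum_i\Big[\big(\sqrt{1-\theta_i}\,x_0\xi_i+\sqrt{\theta_i}\,G_ix'\big)^2-x_0^2\xi_i^2\Big].$$
Its mean is $(\|x'\|^2-x_0^2)H(r)$. For unit $x$, the terms are independent and have sub-exponential norms at most $C\sqrt{\theta_i}$. Bernstein's inequality on a $1/4$-net of size $9^{s+1}$ gives
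$$\sup_{\|x\|=1}|q(x)-\mathbb Eq(x)|\le C\big(\sqrt{H(r)z}+z\big)$$
with probability at least $1-\mathrm e^{-z}$. Taking $x=(1,\delta/\sqrt r)$ proves (a).

For (b), let $r_m=F^{-1}(m)$. Apply (a) at every $r_m$, $m\ge1$, with $\eta/2$ and $z+2\log(m+1)$ in place of $\eta$ and $z$. The failure probabilities sum to less than $\mathrm e^{-z}$. If $r_{m-1}\le r\le r_m$, then $\|\cdot\|_{\Lambda_r}\ge\|\cdot\|_{\Lambda_{r_m}}$, and (8) gives
$$(1-r/r_m)H(r_m)\le s+(r_m-r_{m-1})F'(r_m)\le s+1,\qquad H(r_m)\le s+m.$$
It remains to use $C\eta^{-1}\log(m+1)\le\eta m/2+C_\eta$ and $m\le F(r)+1$. ∎

The column-by-column argument in the next lemma follows Barvinok [19].

**Lemma 6.2 (Determinants).** *Let $G$ be as above, let $W$ be positive definite, and let $D=\det(bI+G^\top WG)$ with $b\ge0$. Then*
$$\mathbb ED=\sum_{d=0}^s\frac{s!}{(s-d)!}\,b^{s-d}E_d(W),$$
*and for each $a>-1/2$ there is a constant $C_a$ with $\mathbb ED^a\le C_a^s(\mathbb ED)^a$.*

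*Proof.* Expand $D=\sum_{J\subseteq[s]}b^{s-|J|}\det(G_J^\top WG_J)$. The Cauchy–Binet formula gives the mean. Let $D_j$ be the conditional mean of $D$ given the first $j$ columns. As a function of column $j$, it is a non-negative constant plus a positive semi-definite quadratic form. So, given the earlier columns, $D_j/D_{j-1}$ is a convex combination of $1$ and squares of standard normal variables. By Jensen's inequality, its $a$th moment is at most $C_a=\max(1,\mathbb E|\xi|^{2a})$, where $\xi\sim\mathcal N(0,1)$. Iterate over $j$. ∎

For convex estimators we use Gordon's inequality in the form of [20, Theorem 3(i)]. Let $g\in\mathbb R^n$ and $h\in\mathbb R^p$ be independent standard Gaussian vectors. For compact sets $D,U$, a continuous function $\psi$ and any real $t$,
$$P\Big[\min_{\Delta\in D}\max_{u\in U}\{u^\top X\Delta+\psi(\Delta,u)\}<t\Big]\le2P\Big[\min_{\Delta\in D}\max_{u\in U}\{\|\Delta\|g^\top u+\|u\|h^\top\Delta+\psi(\Delta,u)\}\le t\Big].\tag{9}$$
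Take $g,h$ independent of $e$. For finite convex functions $\mathcal L,\mathcal P$ such that the conjugate $\mathcal L^*$ is finite, define
$$O(\Delta)=\mathcal L(e-X\Delta)+\mathcal P(\beta+\Delta),$$
$$A(\Delta,u)=u^\top(e+\|\Delta\|g)-\|u\|h^\top\Delta-\mathcal L^*(u)+\mathcal P(\beta+\Delta),\qquad M(D)=\sup_{u\in\mathbb R^n}\min_{\Delta\in D}A(\Delta,u).$$
We write $\mathbb B_a$ and $\mathbb S_a$ for the closed ball and the sphere of radius $a$ about the origin of $\mathbb R^p$.

**Lemma 6.3 (Comparison).** *For compact $D$ and any $t$, which may depend on $e$,*
$$P[\min\nolimits_DO<t\mid e]\le2P[M(D)\le t\mid e].$$
*If $D$ is also convex, then $P[\min_DO>t\mid e]\le2P[M(D)\ge t\mid e]$.*

*Proof.* Write $\mathcal L(v)=\sup_u\{u^\top v-\mathcal L^*(u)\}$. For the first bound, restrict $u$ to a ball, apply (9), use $\min\max\ge\max\min$, and let the radius increase. For the second, the minimax theorem lets us exchange $\min_\Delta$ and $\sup_u$ in $\min_DO$. Restrict $u$ to a ball, apply (9) to the negated objective with the roles of $u$ and $\Delta$ exchanged, and again let the radius increase. The signs of $X,g,h$ are immaterial by symmetry. ∎

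**Lemma 6.4 (Gaussian Coordinates).** *Fix $\eta\in(0,1/4]$ and a set $S$ of size $s$, and put $m=\lceil100/\eta^2\rceil$. There is a $c_\eta>0$ such that, for $p/s$ large, the following hold with probability at least $1-\mathrm e^{-c_\eta k}$:*
$$\zeta:=\Big(\|h_S\|^2+\sum_{j\notin S}\big(|h_j|-\sqrt{2\ell}\big)_+^2\Big)^{1/2}\le\eta\sqrt k,\qquad\|h\|\le2\sqrt p,$$
*and there is a set $I\subseteq[p]\setminus S$ of size $ms$ on which $h_j\ge(1-\eta)\sqrt{2\ell}$.*

*Proof.* Since $\mathbb E(|h_j|-t)_+^2\le\mathrm e^{-t^2/2}$, we have $\mathbb E\zeta^2\le2s$. Both $\zeta$ and $\|h\|$ are 1-Lipschitz in $h$, and $p\ge k$, so Gaussian concentration gives the first two bounds. For large $\ell$, the number of $j\notin S$ with $h_j\ge(1-\eta)\sqrt{2\ell}$ is binomial with mean at least $s\,\mathrm e^{\eta\ell}\ge2ms+8k$. By Chernoff's bound, it is below $ms$ with probability at most $\mathrm e^{-k}$. ∎

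### 6.2 Proof of Proposition 2.1

Let $F(\rho)=(1-\epsilon)k$. We construct a prior under which $\|\hat\beta-\beta\|^2\ge(1-\epsilon)\rho$ with high probability. This suffices after halving $\epsilon$, because $F((1-\epsilon)\rho)\ge(1-\epsilon)^2k$. Put $\eta=\epsilon^2/48$ and $z=c_1k$, with $c_1$ small in terms of $\epsilon$.

*The prior.* As in [10], take $s$ disjoint blocks of $B=\lfloor p/s\rfloor$ coordinates, and choose $J_j$ uniformly from block $j$. Set $\beta_{J_j}=a_j$, where $a$ has the uniform law $\nu$ on $[\sqrt{(1-\eta)\rho/s},\sqrt{\rho/s}\,]^s$. All choices are independent, and the other coordinates are zero. The density of $y$ given $X$ is
$$Z=B^{-s}\sum_{J'}\int\varphi_\Gamma(y-X_{J'}a')\,\nu(da').$$
For $V\subseteq[s]$, let $Z_V$ collect the terms in which $J'$ agrees with $J$ exactly on the blocks in $V$. Put $G=X_J$. Averaging over the other columns gives
$$\mathbb E[Z_V\mid J,G,y]\le B^{-|V|}f_V(y),\qquad f_V(y):=\int\varphi_{\Gamma+\|a'_{V^c}\|^2I}(y-Ga'_V)\,\nu(da').$$

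*Likelihood ratios.* By Markov's inequality, a density exceeds $\mathrm e^z$ times the true density, at the observed point, with probability at most $\mathrm e^{-z}$. We use this conditionally on $X$, on $(J,G)$, and on $(J,G_V,a)$. Write $t=\|a_{V^c}\|^2$. With probability at least $1-C2^s\mathrm e^{-z}$, for all $V$,
$$Z\ge\mathrm e^{-z}\varphi_{\Gamma_\rho}(y),\qquad Z_V\le\mathrm e^{2z}B^{-|V|}\min\big\{\varphi_{\Gamma_t}(y-Ga_V),\ f_{[s]}(y)\big\}.\tag{10}$$
By Lemma 6.1 and (8), with probability at least $1-2\mathrm e^{-z}$ we also have, for all $V$,
$$\|y\|^2_{\Gamma_\rho}\le\|e\|^2_\Gamma+\eta k+C_\eta z,\qquad\|y-Ga_V\|^2_{\Gamma_t}\ge\|e\|^2_\Gamma-\eta k-C_\eta z.\tag{11}$$

Let $\alpha=|V|/s$, and suppose first that $\alpha\le1-\eta$. Then $t/\rho\ge(1-\eta)(1-\alpha)\ge\eta/2$. Concavity of $F$ gives
$$\log\det\Gamma_\rho-\log\det\Gamma_t\le s\log(\rho/t)+F(\rho)-F(t)\le C_\eta s+(\alpha+\eta)F(\rho).$$
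Together with (11), this yields
$$2\log\frac{\varphi_{\Gamma_t}(y-Ga_V)}{\varphi_{\Gamma_\rho}(y)}\le\alpha F(\rho)+3\eta k+C_\eta z.\tag{12}$$

Now suppose that $\alpha>1-\eta$. The density of $\nu$ is at most $C_\eta^s$ times that of $\mathcal N(0,(\rho/s)I)$. Hence $f_{[s]}\le C_\eta^s\varphi_\Xi$, where $\Xi=\Gamma+(\rho/s)GG^\top$. We have
$$\|y\|^2_\Xi\ge\min_{a'}\|y-Ga'\|^2_\Gamma=\|e\|^2_\Gamma-\chi,\qquad\chi\sim\chi^2_s.$$
Moreover, $\det\Xi/\det\Gamma=\det(I+(\rho/s)G^\top\Gamma^{-1}G)$. By Lemma 6.2 and $s!/s^s\ge\mathrm e^{-s}$, this ratio has mean at least
$$\mathrm e^{-s}\sum_{d\le s}E_d(\rho\Gamma^{-1})\ge\mathrm e^{-s}\prod_{i\le s}(1+\rho/\gamma_i).$$
Apply the moment bound of that lemma with exponent $-1/4$. With probability at least $1-2\mathrm e^{-z}$, the ratio is at least $\mathrm e^{-Cz}\prod_{i\le s}(1+\rho/\gamma_i)$, and $\chi\le Cz$. Therefore
$$2\log\frac{f_{[s]}(y)}{\varphi_{\Gamma_\rho}(y)}\le F(\rho)+\eta k+C_\eta z\le\alpha F(\rho)+3\eta k+C_\eta z.\tag{13}$$

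Since $2|V|\log B\ge\alpha k-2s$, the bounds (10), (12) and (13) give, for all $\alpha\ge\epsilon/4$,
$$2\log(Z_V/Z)\le-\alpha\epsilon k+3\eta k+C_\eta z\le-\epsilon^2k/8.$$
Let $J'$ be an independent draw from the posterior of $J$. Summing over $V$, the probability that $J$ and $J'$ share at least $\epsilon s/4$ indices is at most $\mathrm e^{-c_2k}$, with $c_2>0$ depending only on $\epsilon$.

*From overlap to error.* Let $\mathcal A$ be the event $\|\hat\beta-\beta\|^2<(1-\epsilon)\rho$, and let $\hat I=\{i:|\hat\beta_i|\ge(\epsilon/4)\sqrt{\rho/s}\}$. On $\mathcal A$ we have $|\hat I|\le17s/\epsilon^2$. We also have $|\hat I\cap J|\ge\epsilon s/4$, since otherwise the squared error is at least
$$(1-\epsilon/4)\big(\sqrt{1-\eta}-\epsilon/4\big)^2\rho\ge(1-\epsilon)\rho .$$
If $U$ is a uniformly random subset of $\hat I$, it follows that
$$P\big[|U|\ge\epsilon s/4,\ U\subseteq J\big]\ge2^{-17s/\epsilon^2}P[\mathcal A].$$
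Given $(X,y,U)$, the sets $J,J'$ are independent and identically distributed. By Jensen's inequality, the square of the left-hand side is at most $P[|U|\ge\epsilon s/4,\ U\subseteq J\cap J']\le\mathrm e^{-c_2k}$. Thus $P[\mathcal A]\le\mathrm e^{-c_2k/4}$ for $p/s$ large, and the same bound holds for some fixed $\beta$. ∎

### 6.3 Proof of Proposition 3.1

Rescale $y$ and $\beta$ so that $\rho=1$. Put $\eta=\epsilon^3$, $K=(1+\epsilon)k$ and $W=(\Omega+I)^{-1}$. Then $W\preceq I$, $\mathrm{tr}\,W=K$ and $\lambda=(1+\eta)\sqrt{2\ell K}$. We use Lemma 6.3 with $\mathcal L^*(u)=\frac12u^\top\Omega u$ and $\mathcal P=\lambda\|\cdot\|_1$.

Let $v_a=e+ag$. By (5), the covariance of $Wv_1$ lies between $(1-c)W$ and $(1+c)W$, and we take $c\le\eta/2$. Thus $g^\top Wg$, $e^\top Wg$ and $\|Wv_1\|^2$ are quadratic forms in a standard Gaussian vector, whose matrices have operator norm at most $C$ and squared Frobenius norm at most $CK$. By the Hanson–Wright inequality, with high probability they are within $\eta K$ of $K$, $0$ and $K$, respectively. It follows that, for $0\le a\le1$,
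$$|v_a^\top Wv_a-e^\top We-a^2K|\le3\eta K,\qquad\|Wg\|\le\sqrt{2K},\qquad\|Wv_a\|\le3\sqrt K.\tag{14}$$
Let $S\supseteq\mathrm{supp}(\beta)$ have size $s$, and assume also the event of Lemma 6.4. Define
$$\Pi(a)=\min\{\lambda\|\beta+\Delta\|_1:\ \mathrm{supp}(\Delta)\subseteq S,\ \|\Delta\|\le a\},\qquad t_0=\tfrac12e^\top We+K+\Pi(1).$$

*Lower bound on the sphere.* Take $u=Wv_1$, so that $\|u\|\sqrt{2\ell}\le\lambda$ and
$$u^\top v_1-\tfrac12u^\top\Omega u=\tfrac12v_1^\top Wv_1+\tfrac12\|u\|^2.$$
For $\|\Delta\|=1$ we have $h^\top\Delta\le\sqrt{2\ell}\,\|\Delta_{S^c}\|_1+\zeta$ and $\lambda\|\beta+\Delta\|_1\ge\Pi(1)+\lambda\|\Delta_{S^c}\|_1$. Hence
$$M(\mathbb S_1)\ge\tfrac12v_1^\top Wv_1+\tfrac12\|u\|^2+\Pi(1)-\|u\|\zeta\ge t_0-C\eta K.\tag{15}$$

*Upper bound in the ball.* Let $a=\sqrt{k/K}$, so that $1-a\ge\epsilon/4$. Let $\Delta^0$ attain $\Pi(a)$, and put $a_0=\|\Delta^0\|$. With $I$ and $m$ from Lemma 6.4, define
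$$w=\|Wv_{a_0}\|+3\eta\sqrt K\le4\sqrt K,\qquad\Delta=\Delta^0+\frac{w}{(1-\eta)\sqrt{2\ell}\,ms}\,\mathbf 1_I .$$
The second term of $\Delta$ has norm $w/((1-\eta)\sqrt{mk})\le\eta$. So $a_1:=\|\Delta\|$ lies in $[a_0,a_0+\eta]$, and $a_1\le1$. Put $\omega=Wv_{a_1}$. By (14),
$$h^\top\Delta\ge w-\zeta\ge\|\omega\|,\qquad\lambda\|\Delta_{S^c}\|_1=\frac{1+\eta}{1-\eta}\sqrt K\,w\le\sqrt K\,\|\omega\|+C\eta K.$$
The first inequality gives $-\|u\|h^\top\Delta\le-u^\top\omega$ for all $u$. Since $\|v_{a_1}-\omega\|^2_\Omega=v_{a_1}^\top Wv_{a_1}-\|\omega\|^2$, we obtain
$$\begin{aligned}\sup_uA(\Delta,u)&\le\tfrac12v_{a_1}^\top Wv_{a_1}-\tfrac12\|\omega\|^2+\sqrt K\,\|\omega\|+\Pi(a)+C\eta K\\&\le\tfrac12e^\top We+\tfrac12(a^2+1)K+\Pi(a)+C\eta K.\end{aligned}$$
Shrinking the minimizer for $\Pi(1)$ by the factor $a$ shows that $\Pi(a)\le\Pi(1)+(1-a)\lambda\sqrt s$. Also $\lambda\sqrt s=(1+\eta)aK$. Therefore
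$$M(\mathbb B_1)\le t_0-\tfrac12(1-a)^2K+C\eta K\le t_0-\epsilon^2K/32+C\eta K.\tag{16}$$

The level $t_0$ is random only through $e$. For $\epsilon_0$ small, Lemma 6.3 with (15) and (16) gives, with high probability,
$$\min_{\mathbb B_1}O\le t_0-\epsilon^2K/64<t_0-\epsilon^2K/128\le\min_{\mathbb S_1}O .$$
By convexity, every minimizer of $O$ has norm less than one. ∎

*Proof of Corollary 3.1.* Take a union bound over the possible values of $\hat\Gamma$ that satisfy (5). For each of them, $H(\rho)\le H_{\hat\Gamma}(\rho)/(1-c)\le(1+2\epsilon)k$. ∎

### 6.4 Proof of Proposition 3.2

Rescale so that $\rho=1$, and put $a=1+\epsilon/4$ and $\eta=\epsilon/56$. By concavity,
$$\sqrt{H(a^2)}\le a\sqrt{H(1)}\le(1-\epsilon/4)\sqrt k.\tag{17}$$

*Choice of $\beta$.* For each set $T$ of size $s$, let $b^T$ minimize $\mathcal P$ over the closed unit ball about $p\,\mathbf 1_T/\sqrt s$. Let $S$ be a set for which $\mathcal P(b^S)$ is largest, and take $\beta=p\,\mathbf 1_S/\sqrt s$. For permutation-invariant $\mathcal P$ we may take $S=[s]$.

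*A perturbation.* For $\mu>0$, replace $\mathcal L$ by $\mathcal L+\mu\|\cdot\|^2$, which has a finite conjugate, and replace $\mathcal P$ by $\mathcal P_\mu=\mathcal P+\mu\|\cdot\|$. Below, $O,A,M$ refer to these perturbed functions, with $\beta$ unchanged.

Suppose the conclusion fails for some realization. Then the unperturbed objective has a strictly smaller minimum over $\mathbb B_1$ than over $\mathbb S_1$. The same holds for $O$ when $\mu$ is small, so $O$ attains its global minimum in $\mathbb B_1$. By Fatou's lemma, it suffices to prove for every $\mu>0$ that
$$P\big[\min\nolimits_{\mathbb B_1}O\le\min\nolimits_{\mathbb B_a}O\big]\le\mathrm e^{-ck}.\tag{18}$$

*A direction that lowers the penalty.* Assume the event of Lemma 6.4. Split $I$ into sets $T_1,\dots,T_m$ of size $s$, and let $b^*=m^{-1}\sum_ib^{T_i}$. This point is within distance one of $px$, where $x=\mathbf 1_I/(m\sqrt s)$ satisfies $\|x\|\le\eta$ and $h^\top x\ge(1-\eta)\sqrt k$.

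Take any $\Delta\in\mathbb B_1$, and put $b=\beta+\Delta$. By the choice of $S$, we have $\mathcal P(b^*)\le\mathcal P(b^S)\le\mathcal P(b)$. For large $p$,
$$\|b^*-b\|\le(1+2\eta)p,\qquad h^\top(b^*-b)\ge(1-3\eta)p\sqrt k,\qquad\|b\|-\|b^*\|\ge p/2 .$$
The segment from $b$ to $b^*$ contains a point $\beta+\Delta'$ with $\|\Delta'\|=a$, and $\|\Delta'-\Delta\|\ge a-\|\Delta\|\ge\epsilon/4$. Set $\mu'=\mu\epsilon/16$. The last display, with the convexity of $\mathcal P$ and of the norm, gives
$$h^\top(\Delta'-\Delta)\ge(1-5\eta)\sqrt k\,(a-\|\Delta\|),\qquad\mathcal P_\mu(\beta+\Delta')\le\mathcal P_\mu(\beta+\Delta)-\mu'.\tag{19}$$

*The slope of the loss.* This step is a finite-sample version of the Fisher information bound in [13]. On $\mathbb S_a$, the function $A$ depends on $(e,g)$ only through $v=e+ag$. The value $M(\mathbb S_a)$ is finite because $\mathcal L$ is finite. Let $u_*$ be the first element of a fixed dense sequence in $\mathbb R^n$ for which
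$$\min_{\Delta\in\mathbb S_a}A(\Delta,u_*)\ge M(\mathbb S_a)-\mu'/2 .$$
Then $u_*$ is a function of $(v,h)$. Given $(v,h)$, the vector $g$ is Gaussian with mean $\bar g=a\Gamma_{a^2}^{-1}v$ and covariance at most $I$. The vector $\bar g$ is centered Gaussian, with covariance at most $I$ and $\mathbb E\|\bar g\|^2=H(a^2)$. By (17) and Gaussian concentration, with probability at least $1-2\mathrm e^{-\eta^2k/2}$,
$$u_*^\top g\le\|u_*\|\|\bar g\|+u_*^\top(g-\bar g)\le(1-\epsilon/4+2\eta)\sqrt k\,\|u_*\|.\tag{20}$$

Let $\mathcal E$ be the event on which (20) and the conclusions of Lemma 6.4 hold. On $\mathcal E$, the bounds (19) and (20) give, for all $\Delta\in\mathbb B_1$,
$$A(\Delta,u_*)-A(\Delta',u_*)\ge(a-\|\Delta\|)(\epsilon/4-7\eta)\sqrt k\,\|u_*\|+\mu'\ge\frac{\epsilon^2\sqrt k}{32}\|u_*\|+\mu'.$$
Moving $(g,h)$ a distance of at most $d:=\epsilon^2\sqrt k/64$ changes $A(\Delta,u_*)$ by at most $2d\|u_*\|$. So, if $(e,g,h)\in\mathcal E$ and $(g',h')$ is within distance $d$ of $(g,h)$, then
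$$M(\mathbb B_1;e,g',h')\ge M(\mathbb S_a;e,g,h)+\mu'/2.\tag{21}$$

*Comparison of quantiles.* The optimal values need not concentrate for a general loss, so we compare their quantiles. Put $\delta=\mathrm e^{-2ck}$, with $c$ so small that $P[\mathcal E^c]\le\delta^2$ and $2\sqrt{2\log(1/\delta)}\le d$. For $e$ outside a set of probability $\delta$, we have $P[\mathcal E^c\mid e]\le\delta$. Fix such an $e$, and choose $t$ with
$$P[M(\mathbb S_a)>t\mid e]\le2\delta\le P[M(\mathbb S_a)\ge t\mid e].$$
The set of $(g,h)$ for which $\mathcal E$ holds and $M(\mathbb S_a)\ge t$ has measure at least $\delta$. By Gaussian isoperimetry, its $d$-neighborhood has measure at least $1-\delta$. By (21), $M(\mathbb B_1)\ge t+\mu'/2$ on this neighborhood. Since $M(\mathbb B_a)\le M(\mathbb S_a)$, Lemma 6.3 gives
$$P\big[\min\nolimits_{\mathbb B_1}O<t+\mu'/3\mid e\big]\le2\delta,\qquad P\big[\min\nolimits_{\mathbb B_a}O>t+\mu'/4\mid e\big]\le4\delta .$$
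The probability in (18) is therefore at most $7\delta\le\mathrm e^{-ck}$. ∎

### 6.5 Proof of Proposition 3.3

We first study the criterion for one support and one working covariance.

**Lemma 6.5 (Restricted Likelihood).** *Let $v,G,\Lambda$ be as in Lemma 6.1, let $\Omega$ be positive definite, and let $0<\eta\le1/4$. Let $\hat\delta$ minimize $\|v-G\delta\|^2_\Omega$, with minimum $Q_\Omega$, and put*
$$T=Q_\Omega+\Phi(\Omega)-\|v\|^2_\Lambda-\Phi(\Lambda).$$

*(a) For $x\ge0$, we have $P[T<-2(1+\eta)x-C_\eta s]\le\mathrm e^{-x}$. This also holds if $G$ has fewer than $s$ columns.*

*(b) For $z\ge s$, with probability at least $1-4\mathrm e^{-z}$,*
$$T\ge(1-3\eta)F_\Lambda(\|\hat\delta\|^2)-C_\eta z .$$

*Proof.* (a) Appending independent columns only lowers $T$, so assume that there are $s$. Put
$$D_\Omega=\frac{\det(G^\top\Omega^{-1}G)}{s!\,E_s(\Omega^{-1})},$$
which has mean one. Let the columns of $U$ be an orthonormal basis of the orthogonal complement of the columns of $G$. We use the standard identities
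$$Q_\Omega=\|U^\top v\|^2_{U^\top\Omega U},\qquad\det(U^\top\Omega U)\det(G^\top G)=\det\Omega\,\det(G^\top\Omega^{-1}G).$$
Let $L=\varphi_{U^\top\Omega U}(U^\top v)/\varphi_{U^\top\Lambda U}(U^\top v)$ and $\chi=\|v\|^2_\Lambda-Q_\Lambda$. The identities give
$$\mathrm e^{-T/2}=L\,\mathrm e^{\chi/2}(D_\Omega/D_\Lambda)^{1/2}.$$
Given $G$, the variable $L$ has mean one, and $\chi\sim\chi^2_s$ is independent of it. With $\theta=1/(1+\eta)$, it follows that
$$\mathbb E\,\mathrm e^{-\theta T/2}\le(1-\theta)^{-s/2}\,\mathbb E\big[D_\Omega^{\theta/2}D_\Lambda^{-\theta/2}\big]\le C_\eta^s .$$
The last step uses Lemma 6.2 and Hölder's inequality, with an exponent in $(1,1/\theta)$ on the second factor. Markov's inequality proves (a).

(b) Write $F=F_\Lambda$ and $r=\|\delta\|^2$, and define
$$\mathcal D=\{\delta:F(r)\ge1\},\qquad w(r)=\mathrm e^{(1/2-\eta)F(r)}\det(I+r\Lambda^{-1})^{-1/2}.$$
We first bound the integral of $w$. Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $r\Lambda^{-1}$, and let $\tau=\eta/(1+x_{s+1})$. For $i\le s$ we have $\tau^{-1}+x_i\le(2/\eta)(1+x_i)$. For $i>s$ we have $\tau x_i\le\eta\log(1+x_i)$. Hence
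$$r^sE_s(\Lambda^{-1})\le\tau^{-s}\prod_i(1+\tau x_i)\le(2/\eta)^s\det(I+r\Lambda^{-1})\,\mathrm e^{-(1-\eta)F(r)}.$$
On $\mathcal D$ we have $rF'(r)\ge1-\mathrm e^{-F(r)}\ge1/2$, so $dr/r\le2\,dF$. The unit ball of $\mathbb R^s$ has volume at most $C^s(s!)^{-1/2}$. In polar coordinates,
$$\int_{\mathcal D}w\,d\delta\le\frac{C_\eta^s}{\sqrt{s!\,E_s(\Lambda^{-1})}}\int_{F\ge1}\mathrm e^{-\eta F(r)/2}\,\frac{dr}r\le\frac{C_\eta^s}{\sqrt{s!\,E_s(\Lambda^{-1})}}.\tag{22}$$

For fixed $\delta$, the vector $v-G\delta$ has density $\varphi_{\Lambda_r}$. By Markov's inequality, with probability at least $1-\mathrm e^{-z}$,
$$\int_{\mathcal D}\frac{\varphi_\Omega(v-G\delta)}{\varphi_{\Lambda_r}(v-G\delta)}\,w\,d\delta\le\mathrm e^z\int_{\mathcal D}w\,d\delta .$$
With the same probability, Lemma 6.1(b) gives, for all $\delta$,
$$\varphi_{\Lambda_r}(v-G\delta)\le\varphi_\Lambda(v)\,w(r)\,\mathrm e^{-(1-3\eta)F(r)/2+C_\eta z}.$$
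Combining these two bounds with (22),
$$\int_{\mathcal D}\varphi_\Omega(v-G\delta)\,\mathrm e^{(1-3\eta)F(r)/2}\,d\delta\le\frac{\mathrm e^{C_\eta z}}{(2\pi)^{n/2}\sqrt{s!}}\,\mathrm e^{-(\|v\|^2_\Lambda+\Phi(\Lambda))/2}.\tag{23}$$

The function $\delta\mapsto\varphi_\Omega(v-G\delta)$ is symmetric about $\hat\delta$, and its total mass is
$$(2\pi)^{-(n-s)/2}(s!\,D_\Omega)^{-1/2}\,\mathrm e^{-(Q_\Omega+\Phi(\Omega))/2}.$$
At least half of this mass lies where $\|\delta\|\ge\|\hat\delta\|$. If $\hat\delta\in\mathcal D$, then (23) therefore gives
$$(1-3\eta)F(\|\hat\delta\|^2)\le T+\log D_\Omega+C_\eta z,$$
and $\log D_\Omega\le z$ with probability at least $1-\mathrm e^{-z}$. If $\hat\delta\notin\mathcal D$, then $F(\|\hat\delta\|^2)<1$, and (a) with $x=z$ suffices. ∎

*Proof of Proposition 3.3.* Put $\eta=\epsilon/10$ and $z=2ck$. For $p/s$ large, $s\le z$ and $|\mathcal O|\le\mathrm e^z$. The constants below do not depend on $c$.

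Let $\Psi(t)=\Phi(\Gamma_t)-\Phi(\Gamma)$. Adding $tI$ multiplies each product of $n-s$ eigenvalues by at least $\mathrm e^{F(t)}$, so $\Psi\ge F$. By (7) and the monotonicity of eigenvalues, for all $t\ge0$,
$$0\le\Phi(\Gamma'_t)-\Phi(\Gamma_t)\le\log\det\Gamma'_t-\log\det\Gamma_t\le z.\tag{24}$$

Let $S\supseteq\mathrm{supp}(\beta)$ have size $s$. For $|J|\le s$, set $t_J=\|\beta_{J^c}\|^2$ and $v_J=y-X\beta_J$. Then $v_J\sim\mathcal N(0,\Gamma_{t_J})$ is independent of $X_J$. Define
$$N(J)=\|v_J\|^2_{\Gamma_{t_J}}+\Phi(\Gamma_{t_J}),$$
which depends only on $J\cap S$. By Lemma 6.1(b) with $v=e$ and $G=X_S$, with probability at least $1-\mathrm e^{-z}$,
$$N(J)\ge N(S)+(1-\eta)\Psi(t_J)-C_\eta z\quad\text{for all }J.\tag{25}$$
At most $2^sp^j/j!\le(2\mathrm e)^s\mathrm e^{j\ell}$ sets $J$ have $|J\setminus S|=j$. Apply Lemma 6.5(a) to each, with $x=j\ell+5z$. With probability at least $1-\mathrm e^{-z}$, for all $J$ and all $\Omega\in\mathcal O$,
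$$Q(J,\Omega)+\Phi(\Omega)\ge N(J)-2(1+\eta)\ell\,|J\setminus S|-C_\eta z .$$

Let $\mathcal C$ be the minimum value in (6). The last display, and comparison with the pair $(S,\Gamma')$, give
$$N(\hat J)+2(1+2\eta)\ell\,|\hat J\cap S|+2\eta\ell\,|\hat J\setminus S|-C_\eta z\ \le\ \mathcal C\ \le\ N(S)+(1+2\eta)k+z.\tag{26}$$

*Few inactive covariates are selected.* Write $\hat t=t_{\hat J}$. For $c$ small, (25) and (26) imply $\Psi(\hat t)\le2k$. By (24), $\Phi(\Gamma'_{\hat t})-\Phi(\Gamma')\le3k$. Hence $\mathcal O$ contains an $\Omega\succeq\Gamma_{\hat t}$ with $\Phi(\Omega)\le\Phi(\Gamma_{\hat t})+z+1$. Comparison with the pair $(\hat J\cap S,\Omega)$ gives
$$\mathcal C\le N(\hat J)+2(1+2\eta)\ell\,|\hat J\cap S|+z+1.$$
With (26), this shows that $\ell\,|\hat J\setminus S|\le C_\eta z$. So $\hat J$, and hence $\hat J^+$, lies in a non-random family of at most $\mathrm e^{C_\eta z}$ sets.

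*The error of the fit.* Apply Lemma 6.5(b) to every such $J^+$ and every $\Omega\in\mathcal O$, with $z$ replaced by a sufficiently large multiple $C_\eta z$. The total failure probability is at most $\mathrm e^{-z}$. Write $t=t_{\hat J^+}$. Then $\|\bar\beta-\beta\|^2=t+\|\hat\delta\|^2$ and $F_{\Gamma_t}(x)=F(t+x)-F(t)$. Using (25) in the second step,
$$\begin{aligned}\mathcal C\ge Q(\hat J^+,\hat\Omega)+\Phi(\hat\Omega)&\ge N(\hat J^+)+(1-3\eta)\big\{F(\|\bar\beta-\beta\|^2)-F(t)\big\}-C_\eta z\\&\ge N(S)+(1-3\eta)F(\|\bar\beta-\beta\|^2)-C_\eta z.\end{aligned}\tag{27}$$
The upper bound in (26) now gives $(1-3\eta)F(\|\bar\beta-\beta\|^2)\le(1+2\eta)k+C_\eta z$. This proves the claim for $c$ small. ∎

### 6.6 Proof of Proposition 3.4

(a) For $|J|=s$, let $\beta^J$ minimize $\|\Sigma^{1/2}(b-\beta)\|^2$ over $b$ supported on $J$, and redefine $t_J$ as the minimum. Then $v_J:=y-X\beta^J=e+\sqrt{t_J}\,g_J$, where $g_J$ is standard Gaussian and $e,g_J,X_J$ are independent. Take $G=X_J\Sigma_{JJ}^{-1/2}$. The GLS fit $b$ on $J$ satisfies $\|\Sigma^{1/2}(b-\beta)\|^2=t_J+\|\hat\delta\|^2$.

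Use $\eta=1/4$ and $z=3k$. Apply Lemma 6.1(b) to $e$ and a Gaussian matrix with first column $g_J$, and apply Lemma 6.5(b) to $(v_J,G)$. There are at most $\mathrm e^{2k}$ pairs $(J,\Omega)$, so a union bound gives (25) for all $J$ of size $s$, and then (27) with the error measured by $\|\Sigma^{1/2}\cdot\|^2$. The upper bound in (26) is unchanged, and (a) follows.

(b) Use the notation of Section 6.3 with $K=5k/\kappa^2$, and apply Lemma 6.3 in the variable $\Sigma^{1/2}\Delta$. In $A$, this replaces $\|\Delta\|$ by $\|\Sigma^{1/2}\Delta\|$ and $h$ by $\Sigma^{1/2}h$. We still have $\mathbb E\zeta^2\le2s$, so $\zeta\le\eta\sqrt k$ with probability tending to one. On $D=\{\|\Sigma^{1/2}\Delta\|=1\}$ we have $\|\Delta\|\le1/\kappa$. The argument for (15) gives
$$\begin{aligned}M(D)&\ge\tfrac12e^\top We+\lambda\|\beta\|_1+K-(\lambda\sqrt s+\|u\|\zeta)/\kappa-C\eta K\\&\ge\tfrac12e^\top We+\lambda\|\beta\|_1+(1-5^{-1/2}-C\eta)K .\end{aligned}$$
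The variable $e^\top(\Gamma^{-1}-W)e$ has the same law as $g^\top Wg$. Hence, with high probability,
$$O(0)\le\tfrac12e^\top We+\lambda\|\beta\|_1+(1+\eta)K/2 .$$
Since $1-5^{-1/2}>1/2$, Lemma 6.3 shows that $\min_DO>O(0)$ with probability tending to one. Convexity completes the proof. ∎

### 6.7 Proofs for Section 4

Suppose that $F(x\rho)/k$ converges, for each $x>0$, to a strictly increasing function of $x$ that equals one at $x=1$. Propositions 2.1 and 3.3 then show that the minimax error over all estimators is asymptotic to $\rho$. The same holds for $H$ and convex estimators, by Propositions 3.1 and 3.2.

*Proof of Corollary 4.1.* Let $R$ be the lower-triangular Toeplitz matrix with first column $(1,-\phi_1,\dots,-\phi_q,0,\dots,0)^\top$, and let $R_*$ consist of its last $n-q$ rows. The vector $Re$ equals $u$ plus an independent vector supported on the first $q$ coordinates. Therefore
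$$R_*^\top R_*\preceq\sigma^2\Gamma^{-1}\preceq R^\top R .$$
It follows that $\sigma^2\,\mathrm{tr}\,\Gamma^{-1}\sim n(1+\|\phi\|^2)$ and $\sigma^2/\gamma_1\le(q+1)(1+\|\phi\|^2)$. For $\rho=\sigma^2k/\{n(1+\|\phi\|^2)\}$ we get $\rho/\gamma_1\le(q+1)k/n\to0$. Linearizing (3) shows that $F(x\rho)/k\to x$ and $H(x\rho)/k\to x$. ∎

*Proof of Corollary 4.2.* Differencing the data gives Assumption 2.1, as in Section 3.3. The matrix $\Gamma/\sigma^2$ is then tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. The eigenvalues of $\Gamma$ are
$$\gamma_i=4\sigma^2\sin^2\frac{(2i-1)\pi}{4n+2}\ \ge\ \Big(\frac{\sigma i}{2n}\Big)^2 .$$
The GLS-LASSO on the differences is the ordinary LASSO on the levels. Let $r=(a\sigma k/n)^2$. For $i=\lceil kx\rceil$, the ratio $r/\gamma_i$ tends to $a^2/(\pi x)^2$ and is at most $4a^2/x^2$. Since $s/k\to0$ and $n/k\to\infty$, dominated convergence gives
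$$\frac{F(r)}k\to\int_0^\infty\log\Big(1+\frac{a^2}{\pi^2x^2}\Big)dx=a,\qquad\frac{H(r)}k\to\int_0^\infty\frac{a^2\,dx}{a^2+\pi^2x^2}=\frac a2 .$$
These limits equal one at $a=1$ and $a=2$, respectively. ∎
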